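# Adaptation Gains up to Half a Symbol on the Additive-Noise Multiple Access/Degraded Broadcast Channel with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-way network, each user may choose its next input after seeing its past outputs. Song, Alajaji and Linder proved that such adaptation does not enlarge the capacity region of the modulo-$q$ additive-noise multiple access/degraded broadcast channel when the two broadcast noises are memoryless. We measure how far this result fails when the noises are only independent, stationary and ergodic. With the other rates fixed, adaptation adds at most $\frac12\log q$ to the weak user's rate. When $q$ is a square, an example with a noiseless uplink attains this bound, although its weak user can receive nothing without adaptation. For every $q$, we give a single-letter formula for the supremum of the increase in the weak user's capacity. It is about $0.2865$ bits for $q=2$. Finally, we show that adaptation helps for almost every first-order Markov degrading noise, provided that the other two noises are memoryless, the strong user's noise is small enough, and the uplink has positive capacity.

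## I. Introduction

In Shannon's two-way channel [1], every terminal is both a sender and a receiver, so an encoder can adapt its inputs to what it has heard. A basic question is whether adaptation enlarges the capacity region. Cheng and Devroye [2] showed that it does not for several deterministic networks. Song, Alajaji and Linder [3] proved the same for two channels with modulo-additive noise: the two-user two-way channel and the multiple access/degraded broadcast channel (MA/DBC).

The hypotheses in [3] are not uniform. Both noises of the two-user channel, and the uplink noise of the MA/DBC, may be arbitrary independent stationary ergodic processes. The two downlink noises of the MA/DBC must be memoryless. Weng et al. [4] extended these results to wider classes of channels, but their MA/DBC theorems concern memoryless channels. In the example of [3], [4] where noise memory makes adaptation useful, the noises are dependent.

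There are reasons to expect that the restriction can be removed. Feedback does not help a modulo-additive channel with arbitrary noise memory [5], and it does not help a memoryless physically degraded broadcast channel [6]. The known capacity regions of degraded finite-state broadcast channels, with and without feedback, are multi-letter expressions [7], [8] that are hard to compare.

In this paper we show that the restriction cannot be removed, and we find how much adaptation can gain without it. The noises are mutually independent throughout.

- Adaptation adds at most $\frac12\log q$ to the weak user's rate at any point of the capacity region. For square $q$, we give a channel attaining this bound and determine its adaptive and non-adaptive regions (Theorem 1).
- For every $q$, we determine the supremum, over all noise processes, of the increase in the weak user's capacity (Theorem 2).
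- Almost every Markov degrading noise makes adaptation useful, if the other noises are memoryless, the strong user's noise is small, and the uplink has positive capacity. For binary chains with positive transition probabilities and a noiseless strong user, the exceptions are exactly the memoryless chains and the symmetric chains (Theorem 3).

The schemes build on known ideas. Subtracting a prediction of additive noise at the transmitter is due to Erez and Zamir [9], and Kramer [10, Example 4] uses it with a feedback signal that reveals future noise. Letting an additive uplink compute a sum is the idea of [11]. Favoring different receivers in different channel states is familiar from fading broadcast channels [12]. Pricing a rare input by a divergence comes from [13].

Section II gives the model and two basic lemmas. Sections III, IV and V prove the three theorems, and Section VI concludes.

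## II. Channel Model

### A. Discrete Additive-Noise MA/DBC with Memory

All inputs, outputs and noises take values in $\mathcal Q=\mathbb Z_q$, where $q\ge2$. Logarithms are to base 2. We write $L=\log q$ and $x^+=\max\{x,0\}$, and $h$ denotes the binary entropy function.

Users 1 and 2 send messages $W_{13}$ and $W_{23}$ to user 3 on the uplink. User 3 sends them $W_{31}$ and $W_{32}$ on the downlink. The four messages, jointly denoted by $W$, are independent and uniform. In [3], each output also contains the receiving user's own input. That user can subtract it, which leaves the equivalent channel

$$Y_{1,i}=X_{3,i}+Z_{1,i},\qquad Y_{2,i}=X_{3,i}+Z_{1,i}+Z_{2,i},\qquad Y_{3,i}=X_{1,i}+X_{2,i}+Z_{3,i}.$$

We call user 1 the strong user and user 2 the weak user.

Each process $Z_j=\{Z_{j,i}\}_{i\in\mathbb Z}$ is stationary and ergodic, and $Z_1,Z_2,Z_3,W$ are mutually independent. Let $H_j$ be the entropy rate of $Z_j$, and let $H_{12}$ be that of $Z_1+Z_2$. Define

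$$H_*=H\big(Z_{1,1}+Z_{2,1}\,\big|\,\{Z_{1,i},Z_{2,i}\}_{i\le0}\big).$$

Conditioning also on $Z_{1,1}$ shows that $H_*\ge H_2$.

**Definition 1.** In a code of length $n$, the input $X_{j,i}$ is a function of the messages sent by user $j$ and of $Y_j^{i-1}$. User $j$ decodes from its own messages and $Y_j^n$. The code is *non-adaptive* if no input depends on past outputs.

**Definition 2.** The capacity region $\mathcal C$ is the closed convex hull of the nonnegative rate quadruples $(R_{13},R_{23},R_{31},R_{32})$ achievable with vanishing average error probability. The region $\mathcal C_0$ is defined in the same way using non-adaptive codes. The largest values of $R_{32}$ in $\mathcal C$ and $\mathcal C_0$ are denoted by $C_w$ and $C_w^0$.

In this notation, [3, Theorem 2] shows that $\mathcal C=\mathcal C_0$ whenever $Z_1$ and $Z_2$ are i.i.d.

### B. Basic Bounds

**Lemma 1.** Every point of $\mathcal C$ satisfies

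$$R_{13}+R_{23}\le L-H_3,\tag{1}$$

$$R_{31}+R_{32}\le L-H_1,\tag{2}$$

$$R_{32}\le L-H_*,\tag{3}$$

$$R_{13}+R_{23}+R_{32}\le 2L-H_3-H_{12}.\tag{4}$$

Moreover,

$$C_w^0\le L-H_{12}.\tag{5}$$

Bound (1) appears in [3], and (3) has a two-user analogue in [4].

*Proof.* Fano's inequality gives

$$n(R_{13}+R_{23})\le nL-H(Y_3^n|W)+o(n),\tag{6}$$

$$nR_{32}\le nL-H(Y_2^n|W)+o(n).\tag{7}$$

Given $W$, the inputs at time $i$ are functions of the noise before time $i$. Hence, given $(W,Z_1^n,Z_2^n)$, the map $Z_3^n\mapsto Y_3^n$ is one-to-one, and

$$H(Y_3^n|W,Z_1^n,Z_2^n)=H(Z_3^n).\tag{8}$$

With (6), this proves (1). Conditioning on all noise before time $i$ gives $H(Y_{2,i}|W,Y_2^{i-1})\ge H_*$, which proves (3). For a non-adaptive code, $H(Y_2^n|W)=H(Z_1^n+Z_2^n)$, which proves (5).

Since $(W,Y_3^n)$ determines $X_3^n$, (8) gives

$$H(Y_2^n|W)+H(Y_3^n|W)\ge H(Z_1^n+Z_2^n,Y_3^n|W)\ge H(Z_1^n+Z_2^n)+H(Z_3^n).$$

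Adding (6) and (7) now proves (4).

Finally, $(Y_1^n,Z_2^n)$ determines $Y_2^n$, so

$$
\begin{aligned}
n(R_{31}+R_{32})&\le I(W_{31},W_{32};Y_1^n|W_{13},W_{23},Z_2^n)+o(n)\\
&\le nL-H(Y_1^n|W,Z_2^n,Z_3^n)+o(n).
\end{aligned}
$$

The last entropy equals $H(Z_1^n)$, by the argument used for (8). This proves (2). ∎

We also use the standard packing argument in the following form.

**Lemma 2.** Let a codebook consist of $2^{nR}$ independent uniform words of $\mathcal Q^n$. Suppose that a receiver observes $U^n+E^n$, where $U^n$ is the word sent and $(U^n,E^n)$ is independent of the other words. Suppose also that, with probability tending to one, the disturbance $E^n$ lies in a fixed set $\mathcal E_n$ of size at most $2^{n\eta+o(n)}$. If $R<L-\eta$, the receiver can decode with vanishing error probability.

*Proof.* Each other word lies in $U^n+E^n-\mathcal E_n$ with probability $|\mathcal E_n|/q^n$. Apply the union bound. ∎

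By the asymptotic equipartition property, Lemma 2 applies to $Z_j^n$ with any $\eta>H_j$. Adding two typical sets shows that it applies to $Z_1^n+Z_2^n$ with any $\eta>H_1+H_2$. Under non-adaptive coding the uplink and downlink do not interact. By convexity, $\mathcal C_0$ therefore contains every quadruple that satisfies (1) and, for some $\tau\in[0,1]$,

$$R_{31}\le(1-\tau)(L-H_1),\qquad R_{32}\le\tau(L-H_1-H_2)^+.\tag{9}$$

## III. Capacity Region of an Extremal MA/DBC

**Theorem 1.**

(a) For all noise processes as in Section II, if $(R_{13},R_{23},R_{31},R_{32})\in\mathcal C$, then

$$\big(R_{13},R_{23},R_{31},(R_{32}-L/2)^+\big)\in\mathcal C_0.$$

(b) Let $q=k^2$. Let the variables $A_i,B_i$, $i\in\mathbb Z$, be independent and uniform on $\{0,\dots,k-1\}$, and set

$$Z_{1,i}=kA_i,\qquad Z_{2,i}=kB_i+B_{i-2},\qquad Z_{3,i}=0.$$

Then

$$\mathcal C_0=\{R_{13}+R_{23}\le L,\ \ R_{31}\le L/2,\ \ R_{32}=0\},$$

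$$\mathcal C=\{R_{13}+R_{23}+R_{32}\le L,\ \ R_{31}+R_{32}\le L/2\}.$$

In particular, $C_w^0=0$ and $C_w=L/2$, so the constant in (a) is optimal for square $q$.

### A. Achievability

In (b) we have $H_1=L/2$ and $H_3=0$. The stated non-adaptive region is therefore achievable by (9).

For the adaptive scheme, at each time $i\ge2$ user 1 sends $-Y_{1,i-1}$ and user 2 sends $Y_{2,i-1}$. One of them also adds a data digit $u_i\in\{0,\dots,k-1\}$, with $u_2=u_3=0$. User 3 receives

$$Y_{3,i}=Z_{2,i-1}+u_i=kB_{i-1}+B_{i-3}+u_i.$$

It reads $B_1$ and $B_2$ at times 2 and 3. At each time $i\ge4$ it subtracts the known value $B_{i-3}$ and reads the two base-$k$ digits $B_{i-1}$ and $u_i$.

Thus user 3 knows $B_{i-2}$ before each time $i\ge3$. It sends $X_{3,i}=v_i-B_{i-2}$, where $v_i\in\{0,\dots,k-1\}$ is a digit of $W_{32}$. Then

$$Y_{2,i}=v_i+k(A_i+B_i),$$

and user 2 recovers $v_i$ by reducing modulo $k$. Hence $(L/2,0,0,L/2)$ and $(0,L/2,0,L/2)$ are achievable, with zero error.

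Use these schemes for a fraction $\tau$ of the time and non-adaptive codes for the rest. This gives $R_{32}=\tau L/2$ and $R_{31}=(1-\tau)L/2$, with any split of the uplink sum rate $L-\tau L/2$. These points cover the stated region. ∎

### B. Converse

In (b), given the process $\{B_i\}$, the variables $k(A_i+B_i)$ are i.i.d. and uniform on the multiples of $k$. They are therefore independent of $\{B_i\}$. It follows that $Z_1+Z_2$ is i.i.d. and uniform on $\mathcal Q$, so $H_{12}=L$. Both converses now follow from Lemma 1.

For (a), put $c=L-H_1$. If $c=0$, then (2) forces $R_{31}=R_{32}=0$, and (9) applies. Otherwise let $\tau=R_{32}/c$. By (2), $\tau\le1$ and $R_{31}\le(1-\tau)c$. By (9), we obtain a point of $\mathcal C_0$ when we replace $R_{32}$ by $\tau(c-H_2)^+$. The decrease is

$$\tau\min\{c,H_2\}\le\min\{R_{32},H_2\}\le\min\{L-H_2,H_2\}\le L/2,$$

where the second inequality uses (3) and $H_*\ge H_2$. ∎

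**Remark 1.** Only $Z_2$ has memory in (b). Interchanging $Z_1$ and $Z_2$ gives the same two regions. In that case user 1 alone forwards its output $Y_{1,i-1}$, and user 3 subtracts $X_{3,i-1}$. Thus neither of the two memorylessness assumptions in [3, Theorem 2] can be dropped.

**Remark 2.** By (4), each bit that the weak user receives above $L-H_{12}$ costs at least one bit of uplink sum rate. The example pays exactly this price.

## IV. The Largest Gain for Every Alphabet

Define

$$G(q)=\max\Big[\min\{L,\ H(A|S)+H(B|T)\}-H(A+B|S,T)\Big].\tag{10}$$

The maximum is over random variables $A,B\in\mathcal Q$ and $S,T\in\{0,1\}$ such that $(A,S)$ is independent of $(B,T)$.

**Theorem 2.** For every $q\ge2$, the supremum of $C_w-C_w^0$ over all noise processes as in Section II equals $G(q)$. Furthermore,

$$\tfrac12\log q-\log3\le G(q)\le\tfrac12\log q,$$

with equality on the right if and only if $q$ is a square. For the binary alphabet,

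$$G(2)=1-h\big(2\alpha(1-\alpha)\big)\approx0.2865,$$

where $\alpha<1/2$ solves $h(\alpha)=1/2$.

### A. Achievability

We scramble $Z_2$ with a random tree code. This makes the entropy rate of $Z_1+Z_2$ nearly as large as possible, while an adaptive transmitter can still undo the scrambling.

Fix $(A,S)$ and $(B,T)$, and put $\sigma=H(A|S)+H(B|T)$. By continuity, we may assume that, for some $\ell$, $\Pr\{S=1\}$ is a multiple of $1/\ell$ and $\Pr\{T=1\}$ is a multiple of $1/(\ell+1)$. Choose binary sequences $\{s_i\}$ and $\{t_i\}$ with these frequencies and with periods $\ell$ and $\ell+1$. The periods are coprime. Hence, under any relative shift, each pair $(s,t)$ occurs with frequency $p_S(s)p_T(t)$.

Let $Z_3=0$. Choose an offset $\Theta_1$ uniformly modulo $\ell$. Given $\Theta_1$, let the $Z_{1,i}$ be independent with laws $p_{A|S}(\cdot|s_{i+\Theta_1})$.

Let $m$ be a multiple of $\ell+1$, and let $N_1,\dots,N_m$ be independent with laws $p_{B|T}(\cdot|t_j)$. For functions $\phi_j:\mathcal Q^{(j-2)^+}\to\mathcal Q$, define

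$$V_j=N_j+\phi_j(N^{j-2}),\qquad j=1,\dots,m.$$

Note that $V^j$ determines $N^j$. Let $Z_2$ be a concatenation of independent copies of $V^m$, shifted by an independent offset $\Theta_2$ that is uniform modulo $m$. Each of $Z_1,Z_2$ consists of i.i.d. blocks with a uniform offset, so each is stationary and ergodic.

**Lemma 3.** The functions $\phi_j$ can be chosen so that $H_{12}\ge\min\{L,\sigma\}-O(m^{-1/2})$.

*Proof.* Choose all values of all the $\phi_j$ independently and uniformly. Fix the offset of $\{s_i\}$ relative to one block. Let $A^m$ be the corresponding block of $Z_1$, and put $F=A^m+V^m$. Let $F'$ be obtained from an independent copy $(A'^m,N'^m)$ of $(A^m,N^m)$, using the same functions $\phi$.

Condition on $(A^m,N^m)=(a^m,\nu^m)$, and put

$$\imath_r=-\log\Pr\{A^r=a^r,\ N^r=\nu^r\}.$$

The probability that the pair sequences $(a_j,\nu_j)$ and $(A'_j,N'_j)$ have a longest common prefix of length $r$ is at most $2^{-\imath_r}$.

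If this length is $r<m$, then $F=F'$ requires $N'_{r+1}\ne\nu_{r+1}$. Indeed, otherwise equality in position $r+1$ would also force $A'_{r+1}=a_{r+1}$. When $N'_{r+1}\ne\nu_{r+1}$, each $\phi_j$ with $j\ge r+3$ is evaluated at two different arguments. The corresponding differences $F_j-F'_j$ are then independent and uniform. Therefore

$$\Pr\{F'=F\mid a^m,\nu^m\}\le\sum_{r=0}^m2^{-\imath_r}q^{-(m-r-2)}.$$

Jensen's inequality gives

$$
\begin{aligned}
H(F|\phi)&=\mathbb E\big[-\log\Pr\{F'=F\mid A^m,N^m,\phi\}\big]\\
&\ge\mathbb E\big[-\log\Pr\{F'=F\mid A^m,N^m\}\big]\\
&\ge\mathbb E\min_{0\le r\le m}\big[\imath_r+(m-r)L\big]-2L-\log(m+1).
\end{aligned}
$$

The variable $\imath_r$ is a sum of $r$ independent bounded terms, and its mean is $r\sigma+O(1)$. Doob's $L^2$ maximal inequality gives $\mathbb E\max_r|\imath_r-r\sigma|=O(\sqrt m)$. Hence

$$H(F|\phi)\ge m\min\{L,\sigma\}-O(\sqrt m).$$

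Average this over the $\ell$ relative offsets, and fix a choice of $\phi$ that meets the averaged bound. Given $(\Theta_1,\Theta_2)$, the blocks of $Z_1+Z_2$ are independent. Given $\Theta_2$, the relative offset of each block is uniform. Since conditioning reduces entropy, the lemma follows. ∎

Now let users 1 and 2 send $-Y_{1,i-1}$ and $Y_{2,i-1}$. User 3 then knows $Z_2^{i-2}$ before time $i$.

Suppose first that user 3 knows $\Theta_2$. In position $j$ of each complete block, it computes $N^{j-2}$ and subtracts $\phi_j(N^{j-2})$ from its codeword symbol. The disturbance at user 2 becomes $Z_{1,i}+N_j$. Given the offsets, these symbols are independent, with periodically varying laws and average entropy $H(A+B|S,T)$. Apply Lemma 2 to the union of the typical sets over the finitely many offsets. It gives

$$C_w\ge L-H(A+B|S,T).\tag{11}$$

User 3 does not need to be told $\Theta_2$. Given $\Theta_2$, the process $Z_2$ is $m$-dependent and its law is invariant under shifts by $m$. Any two distinct conditional laws are therefore separated by the empirical frequency of some word along multiples of $m$. A preamble of $\lceil\sqrt n\rceil$ uses thus identifies the conditional law with probability tending to one.

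User 3 then uses a fixed representative offset having that law. For a fixed offset, the disturbance is a function of $(Z_1,Z_2)$. It therefore has the same distribution as if the representative were the true offset, and (11) still holds.

Combining (11), (5) and Lemma 3, and letting $m\to\infty$, shows that the supremum is at least $G(q)$. ∎

### B. Converse

By (3) and (9),

$$C_w-C_w^0\le\min\{L,H_1+H_2\}-H_*.$$

Take $A=Z_{1,1}$ and $B=Z_{2,1}$. Let $S$ and $T$ be the preceding $r$ symbols of $Z_1$ and $Z_2$. The bracket in (10) converges to the right-hand side as $r\to\infty$.

It remains to reduce $S$ and $T$ to two values each. For fixed $(B,T)$, the map $p_A\mapsto(H(A),H(A+B|T))$ has a connected compact image in $\mathbb R^2$. By the Fenchel–Eggleston–Carathéodory theorem [14, Appendix A], every point in the convex hull of such a set is a mixture of two of its points. Thus $S$ can be made binary without changing the bracket. The same argument then applies to $T$. ∎

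### C. Evaluation of $G(q)$

Write $x=H(A|S)$ and $y=H(B|T)$. Since $H(A+B|S,T)\ge\max\{x,y\}$, we have $G(q)\le L/2$. For the lower bound, take $A$ and $B$ uniform on $\{0,\dots,\lceil\sqrt q\rceil-1\}$ and $S,T$ constant. Then $x+y\ge L$, and $A+B$ takes at most $3\sqrt q$ values.

Equality $G(q)=L/2$ forces $x=y=H(A+B|S,T)=L/2$ at a maximizer. For each $(s,t)$ of positive probability, it follows that

$$H(A+B|s,t)=H(A|s)=H(B|t)=L/2.$$

By strict concavity of entropy, all translates of $p_{A|S}(\cdot|s)$ by points in the support of $p_{B|T}(\cdot|t)$ coincide. So $p_{A|S}(\cdot|s)$ is invariant under the subgroup $\mathcal K$ generated by the differences of those points. This gives $H(A|s)\ge\log|\mathcal K|\ge H(B|t)$, and hence $q=|\mathcal K|^2$. Conversely, if $q$ is a square, take $A$ and $B$ uniform on the subgroup of order $\sqrt q$.

For $q=2$, let $M(x,y)$ be the entropy of the modulo-2 sum of independent bits with entropies $x$ and $y$. Mrs. Gerber's lemma [15] states that $M$ is convex in each argument. Since $S$ and $T$ are independent, constant $S,T$ are optimal in (10).

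The function $M(x,y)$ is nondecreasing in $x$. The function $M(x,y)-x$ is convex in $x$, nonnegative, and zero at $x=1$, so it is nonincreasing in $x$. Hence $\min\{1,x+y\}-M(x,y)$ is maximized on the line $x+y=1$. For $u\in[0,1]$, put

$$c(u)=1-h\Big(\frac{1-u}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}.$$

We must maximize $c(uv)$ subject to $c(u)+c(v)=1$. The arithmetic–geometric mean inequality, applied term by term, gives $c(\sqrt{uv})\le1/2$. Thus $uv\le(1-2\alpha)^2$, with equality at $u=v=1-2\alpha$. This gives the stated value of $G(2)$. ∎

## V. The MA/DBC with Markov Noise

The noises above were designed to make the gain large. We now show that a positive gain needs no special design.

**Theorem 3.** Let $Z_2$ be a stationary Markov chain with a strictly positive transition matrix $P$. Let $Z_3$ be i.i.d. and not uniform. Let $Z_1$ be i.i.d., with $\beta=\Pr\{Z_{1,i}\ne0\}$.

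(a) For every $q$ and Lebesgue-almost every $P$, there is $\beta_0>0$, depending on $P$ and the law of $Z_3$, such that $\mathcal C\ne\mathcal C_0$ whenever $\beta\le\beta_0$.

(b) Let $q=2$, $a=P(1|0)$ and $b=P(0|1)$. The conclusion of (a) holds whenever $a\ne b$ and $a+b\ne1$. If $\beta=0$, then $\mathcal C=\mathcal C_0$ if and only if $a=b$ or $a+b=1$.

Write $\xi_i=Z_{2,i}$, and let $\pi$ be the stationary law of this chain. For $u,v\in\mathcal Q$, define the conditional divergence

$$d(u,v)=\mathbb E\log\frac{P(\xi_1|\xi_0)}{P(\xi_1+v|\xi_0+u)}\ge0.$$

A *pattern* is a nonempty word $e=(e_1,\dots,e_r)$ of nonzero symbols, with the convention $e_0=e_{r+1}=0$. Its cost from state $s$ is

$$\psi_e(s)=\mathbb E\Big[\sum_{i=1}^{r+1}\log\frac{P(\xi_i|\xi_{i-1})}{P(\xi_i+e_i|\xi_{i-1}+e_{i-1})}\ \Big|\ \xi_0=s\Big].\tag{12}$$

Its mean cost is $\sum_s\pi(s)\psi_e(s)=\sum_{i=1}^{r+1}d(e_{i-1},e_i)$. Let $D_*$ be the least mean cost of a pattern. Removing a loop cannot increase the mean cost, so $D_*$ is attained by a pattern with distinct symbols.

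Call $P$ *regular* if it satisfies three conditions:

- (i) $d(u,v)>0$ for all $(u,v)\ne(0,0)$.
- (ii) $P$ is invertible.
- (iii) $\psi_e$ is nonconstant for every pattern $e$ with distinct symbols.

Subsections A and B assume that $P$ is regular, so that $D_*>0$ and $0<H_2<L$. They compare the rates available to the strong user when $R_{32}=L-H_2-g$ and $g$ is small.

### A. Achievability

Assume first that $\beta=0$. Fix a pattern $e$ of length $r$ with distinct symbols and mean cost $D_*$. The uplink has positive capacity. With user 1 silent, user 2 therefore has a code of some length $n_0$ with $q$ messages and average error probability below $1/2$. Divide time into frames of length $\ell=n_0+r+2$.

Encode $W_{32}$ into $U^n$ using a uniform random codebook. Encode $W_{31}$ into bits $V_j$, one per frame, using an independent i.i.d. Bernoulli$(\varepsilon)$ codebook. User 3 sends $U^n+F^n$. In each frame, $F$ is zero except that it may equal $e$ in slots $n_0+2,\dots,n_0+r+1$.

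*Choosing when to insert the pattern.* Index time within a frame. In slots $2,\dots,n_0+1$, user 2 sends its first output of the frame using the uplink code. User 3 decodes it and subtracts $U_1$, obtaining an estimate $\hat\xi$ of $\xi_1$.

That output is uniform given $\xi_1$. Hence the stochastic matrix $\Gamma(s,s')=\Pr\{\hat\xi=s'|\xi_1=s\}$ has diagonal entries above $1/2$, and so it is invertible. Given $\xi_1$, the estimate is independent of the rest of the chain.

By (ii) and (iii), the vector $\chi=P^{n_0}\psi_e-D_*$ is nonzero. Its $\pi$-mean is zero. The row vector $\sum_s\pi(s)\chi(s)\Gamma(s,\cdot)$ is therefore nonzero and sums to zero. Let $s_*$ index a negative entry. Then $\theta=\Pr\{\hat\xi=s_*\}>0$, and there is a $D'>0$ such that

$$\mathbb E\big[\psi_e(\xi_{n_0+1})\mid\hat\xi=s_*\big]<D'<D_*.\tag{13}$$

User 3 inserts $e$ in frame $j$ exactly when $V_j=1$ and $\hat\xi=s_*$. Set

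$$g=\varepsilon\theta D'/\ell,\qquad R_{32}=L-H_2-g.$$

The frames are driven by a mixing Markov chain and independent i.i.d. variables, so the ergodic theorem applies to them.

*Decoding at user 2.* The disturbance is $E=\xi+F$. By (12) and (13),

$$-\frac1n\sum_{i=2}^n\log P(E_i|E_{i-1})$$

converges to a constant strictly below $H_2+g$. For any $\eta$, this quantity is at most $\eta$ for at most $q2^{n\eta}$ sequences. By Lemma 2, user 2 can decode $W_{32}$.

*Decoding at user 1.* With probability tending to one, $F^n$ has at most $2\varepsilon n$ nonzero symbols. For small $\varepsilon$ we have $h(2\varepsilon)+2\varepsilon L<H_2$, so Lemma 2 lets user 1 decode $W_{32}$ as well. It subtracts $U^n$ and forms the set $\mathcal J$ of frames whose slot $n_0+2$ is nonzero.

Fix $\delta\in(0,1)$. With probability tending to one, $|\mathcal J|\ge(1-\delta)\varepsilon\theta n/\ell$, and the true codeword for $W_{31}$ equals 1 on at least a fraction $1-\delta$ of $\mathcal J$. An independent codeword has the latter property with probability at most $2^{|\mathcal J|}\varepsilon^{(1-\delta)|\mathcal J|}$. Thus user 1 can decode at any rate

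$$R_{31}<(1-\delta)\frac{\varepsilon\theta}{\ell}\Big[(1-\delta)\log\frac1\varepsilon-1\Big]=\frac{(1-\delta)^2-o(1)}{D'}\,g\log\frac1g,\tag{14}$$

where $o(1)\to0$ as $\varepsilon\to0$.

*Small positive $\beta$.* Fix $\varepsilon$, $\delta$ and the rates. A frame in which $Z_1$ vanishes behaves exactly as before. The limiting fraction of other frames is at most $\ell\beta$. Each empirical average used above has bounded summands that involve at most two adjacent frames, and each meets its requirement with strict slack. The same rates are therefore achievable for all sufficiently small $\beta$. ∎

### B. Converse for Non-Adaptive Codes

The next lemma shows that a low-entropy input chosen independently of the noise cannot asymptotically improve on the cost $D_*$, whatever its memory.

**Lemma 4.** For each $\delta\in(0,1)$ there are constants $K$ and $t_0$ such that, for all $n$, all $t\ge t_0$ and all $X^n$ independent of $\xi^n$,

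$$(1-\delta)H(X^n)\le\frac{t}{(1-\delta)D_*}I(X^n;X^n+\xi^n)+Kn2^{-t}+K.$$

*Proof.* Let $d_0>0$ be the least value of $d(u,v)$ over $(u,v)\ne(0,0)$. Choose integers $k$ and $m$ with $kd_0\ge D_*$ and $k/m\le\delta$.

For $x\in\mathcal Q^m$, let $\mu_x$ be the law of $(\xi_0,x+\xi^m)$. These laws are strictly positive. If $w=x-x'$ and $w_0=0$, then

$$D(\mu_x\|\mu_{x'})=\sum_{i=1}^md(w_{i-1},w_i).$$

This is positive when $x\ne x'$. It is at least $D_*$ when $x$ and $x'$ differ in the first $m-k$ positions. To see this, consider the first run of nonzero symbols in $w$. If a zero follows it within the block, the sum contains the mean cost of a pattern. Otherwise the sum contains more than $k$ terms of size at least $d_0$.

For a law $p$ on $\mathcal Q^m$, put

$$\mu_p=\sum_xp(x)\mu_x,\qquad J(p)=\sum_xp(x)D(\mu_x\|\mu_p).$$

We claim that, for all sufficiently large $t$, uniformly over $\tilde X^m\sim p$,

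$$H(\tilde X^{m-k})\le\frac{tJ(p)}{(1-\delta)D_*}+2q^m2^{-t}.\tag{15}$$

By continuity, there is an $\eta>0$ with the following property. If $p(x')>1-\eta$, then $D(\mu_x\|\mu_p)\ge(1-\delta)D_*$ for every $x$ that differs from $x'$ in the first $m-k$ positions. Let $\rho$ be the total probability of these $x$, so that $J(p)\ge(1-\delta)D_*\rho$. Apply Gibbs' inequality with weight 1 on the prefix of $x'$ and weight $2^{-t}$ on every other prefix. It gives

$$H(\tilde X^{m-k})\le t\rho+\log(1+q^m2^{-t}),$$

which proves (15) for these $p$.

On the compact set where $\max_xp(x)\le1-\eta$, the function $J$ has a positive minimum, because the $\mu_x$ are distinct. There (15) holds once $t$ is large enough. This proves the claim.

Let $p_j$ be the conditional law of $X_{j+1}^{j+m}$ given $X^j$, and put $Y^n=X^n+\xi^n$. Given $X^j$, the symbol $Y_j$ determines $\xi_j$. Hence

$$\mathbb EJ(p_j)\le I(X_{j+1}^{j+m};Y^n|X^j),\qquad1\le j\le n-m.$$

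By the chain rule, these terms sum to at most $mI(X^n;Y^n)$. The chain rule also gives

$$\sum_{j=1}^{n-m}H(X_{j+1}^{j+m-k}|X^j)\ge(m-k)\big(H(X^n)-2mL\big),$$

since each term $H(X_i|X^{i-1})$ with $m<i\le n-m$ appears $m-k$ times. Apply (15) to each $p_j$, take expectations, sum over $j$, and divide by $m$. ∎

For a non-adaptive code and any $Z_1$, Fano's inequality and data processing give

$$nR_{31}\le H(X_3^n|W_{32})+o(n),$$

$$
\begin{aligned}
nR_{32}&\le I(W_{32};X_3^n+\xi^n)+o(n)\\
&\le n(L-H_2)-I(X_3^n;X_3^n+\xi^n|W_{32})+o(n).
\end{aligned}
$$

Apply Lemma 4 conditionally on $W_{32}$. For every $t\ge t_0$, every point of $\mathcal C_0$ satisfies

$$(1-\delta)R_{31}\le\frac{t\,(L-H_2-R_{32})}{(1-\delta)D_*}+K2^{-t}.$$

Take $R_{32}=L-H_2-g$ and $t=\log(1/g)$. Since $\delta$ is arbitrary,

$$R_{31}\le\frac{1+o(1)}{D_*}\,g\log\frac1g\qquad\text{as }g\to0,\tag{16}$$

uniformly in $Z_1$.

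In (14), choose $\delta$ so that $(1-\delta)^2/D'>1/D_*$. Then choose $\varepsilon$ small, and finally choose $\beta_0$ small. The resulting achievable point violates (16). Thus the conclusion of Theorem 3(a) holds for every regular $P$. ∎

### C. Regular and Exceptional Chains

*Proof of (a).* The functions $d(u,v)$, $\det P$ and $\psi_e(0)-\psi_e(1)$ are real analytic on the connected set of positive stochastic matrices. Regularity involves finitely many of them. It therefore suffices to show that none vanishes identically. This is clear for $\det P$.

Let $P_\tau(1|0)=\tau$, let the other entries of row 0 equal $(1-\tau)/(q-1)$, and let all other rows be uniform. The equality $d(u,v)=0$ means that $P(z+v|s+u)=P(z|s)$ for all $s,z$. For $(u,v)\ne(0,0)$ this fails at $P_\tau$ when $\tau$ is small, because $P_\tau$ then has a unique smallest entry.

As $\tau\to0$,

$$\frac{\psi_e(s)}{\log(1/\tau)}\to\sum_{i=1}^{r+1}\Pr\{\xi_{i-1}+e_{i-1}=0,\ \xi_i+e_i=1\mid\xi_0=s\},$$

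where the probabilities are computed under $P_0$. The term $i=1$ equals $1/(q-1)$ for $s=0$ and equals 0 for $s=1$. For $i\ge2$, the term is $q^{-1}\Pr\{\xi_{i-1}=-e_{i-1}|\xi_0=s\}$.

Any two rows of $P_0$ are within $1/q$ in total variation. Hence the values of the $i$th term at $s=0$ and $s=1$ differ by at most $q^{-i}$ for $i\ge2$. Since $\sum_{i\ge2}q^{-i}<1/(q-1)$, we have $\psi_e(0)>\psi_e(1)$ for small $\tau$. ∎

*Proof of (b).* Put $\lambda=1-a-b$ and $\omega=b-a$, and suppose that $\lambda\omega\ne0$. The divergences $d(1,0)$, $d(1,1)$ and $d(0,1)$ vanish only when $\lambda=0$, $\omega=0$ and $\lambda=\omega=0$, respectively. Also, $\det P=\lambda$. So (i) and (ii) hold.

The only pattern with distinct symbols is $e=(1)$. Put

$$\zeta_i=(-1)^{\xi_i},\qquad\gamma=\log\frac{1-a}{1-b},\qquad\kappa=\log\frac{(1-a)(1-b)}{ab}.$$

The sum in (12) equals $\zeta_1[\gamma+\kappa(\zeta_0+\zeta_2)/2]$, and $\mathbb E[\zeta_{i+1}|\zeta_i]=\omega+\lambda\zeta_i$. Therefore

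$$\psi_e(0)-\psi_e(1)=2\gamma\lambda+\kappa\omega(1+\lambda).$$

Here $\gamma$ has the sign of $\omega$, $\kappa$ has the sign of $\lambda$, and $1+\lambda>0$. Both terms thus have the sign of $\lambda\omega$, so (iii) holds.

It remains to prove that $\mathcal C=\mathcal C_0$ in the other cases when $\beta=0$. If $a+b=1$, the chain is i.i.d. and [3, Theorem 2] applies.

If $a=b$, the differences $\xi_i-\xi_{i-1}$, $i\ge2$, are i.i.d. and independent of $\xi_1$. Replace $X_3,Y_1,Y_2$ by their successive differences, keeping their first symbols. Each user can invert this change causally, and it preserves non-adaptivity. The new downlink noise is i.i.d., except that its first sample is uniform.

This first sample affects neither region. A code for the i.i.d. channel can start one use later. Conversely, on the i.i.d. channel user 2 can add a uniform bit to its first output, and this bit can then be fixed at its best value. So [3, Theorem 2] again gives $\mathcal C=\mathcal C_0$. ∎

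**Remark 3.** When $\beta=0$, (3) and (9) give $C_w=C_w^0=L-H_2$. The gain in Theorem 3 then lies in the trade-off between the two receivers, so it differs in kind from the gain in Theorems 1 and 2. It occurs for chains arbitrarily close to memoryless ones.

## VI. Conclusion

The theorem of [3] on the additive-noise MA/DBC does not extend to independent broadcast noises with memory. It fails for almost every Markov degrading noise under the assumptions of Theorem 3. What survives for all independent stationary ergodic noises is that non-adaptive coding loses at most $\frac12\log q$ in the weak user's rate. This constant is optimal for square $q$, and for every $q$ the supremum of the loss in the weak user's capacity is $G(q)$.

Two questions are left open. For non-square $q$, we have shown only that the best constant for the whole region lies between $G(q)$ and $\frac12\log q$. We also do not know whether Theorem 3(a) holds without the assumption that the strong user's noise is small.
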